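# Quadratic Lower Bounds for Exact Filtering in Integer Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite hidden Markov model, one forward pass yields every filtered marginal. The generating function algorithm of Winner, Sujono & Sheldon (2017) for partially observed branching processes yields only the last one, so filtering a series of length $K$ takes $K$ passes. We show that this loss is unavoidable. Our lower bounds are unconditional, and apply to exact programs built from sign tests and arbitrary continuously differentiable operations of two arguments.

For Poisson immigration, time-varying immigration rates and detection probabilities, and bounded total count, we determine the cost of all $K$ filtered means, up to logarithmic factors, for every offspring distribution. Online, the cost is linear for Bernoulli offspring and quadratic otherwise. In batch, it is nearly linear for linear-fractional offspring and $\Omega(K^2/\log K)$ otherwise. All $K$ *smoothed* means always take linear time. For power-law offspring, compound Poisson immigration, and total count $Y$, we prove a worst-case bound of $\Omega(K^2Y)$, which is tight up to a factor $\log^2 Y$.

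## 1. Introduction

The forward algorithm is useful largely because it shares work between queries. Its message at time $k$ describes the hidden state given the first $k$ observations, and the next message follows by one local update. Tracking the state through a whole series therefore costs about as much as computing the likelihood.

When the hidden state is an unbounded count, the messages are infinite. Winner & Sheldon (2016) represented them symbolically as probability generating functions (PGFs), and obtained an exact recursive filter for Bernoulli offspring and Poisson immigration. Winner, Sujono & Sheldon (2017) reached general branching processes by keeping only finitely many derivatives of each PGF at a single point. Their algorithm computes the likelihood, or the mean of one filtered marginal, in $O(KY^2\log Y)$ operations, where $Y$ is the sum of the counts. They asked whether the symbolic approach extends to other PGFs, and they set smoothing aside as the harder problem.

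The generalization has a price. The point at which the $j$th PGF is expanded depends on the time of the final query. When a new observation arrives, all of these points move and the computation starts again. Filtering the whole series takes time quadratic in $K$, even if every count is zero.

This paper proves that the restart is essentially optimal. With Poisson immigration and freely varying rates and detection probabilities, any exact online filter spends $\Omega(k)$ operations on step $k$ unless the offspring are Bernoulli. Within this family, the recursive symbolic method therefore has no extension, whatever smooth representation of the PGFs is used. Having the whole series in advance helps by more than a logarithmic factor only for linear-fractional offspring, such as the geometric distribution. Smoothed means, in contrast, never cost more than a constant times one likelihood computation.

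The proofs differentiate the inference program itself. A short program forces algebraic relations among the sensitivities of its outputs to its inputs. We show that the sensitivities of the filtered means encode the offspring PGF at about $K^2/2$ expansion points, and that these values admit no such relations, although only $K$ parameters generate them.

## 2. Model and Problem Statement

We use the model of Winner et al. (2017). Starting from $N_0=0$, the hidden population and observed counts are

$$N_k=\sum_{i=1}^{N_{k-1}}X_{k,i}+M_k,\qquad Y_k\sim\mathrm{Binomial}(N_k,\rho_k),\qquad k=1,\dots,K.$$

The offspring variables $X_{k,i}$ are independent with a common PGF $F$. Unless stated otherwise, the immigration variables are independent with $M_k\sim\mathrm{Poisson}(\lambda_k)$ and $\lambda_k>0$. We write $a_k=1-\rho_k\in(0,1)$ and $Y=\sum_k y_k$, and assume $K\ge2$.

The offspring are *Bernoulli* if $F$ is affine. They are *linear-fractional* if $F$ is a rational function of degree at most one, that is, $F(s)=(\alpha+\beta s)/(1-\gamma s)$ with $0\le\gamma<1$. The terms *algebraic* and *transcendental* for $F$ refer to the field $\mathbb R(s)$.

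**Problem Statement** Given $y_{1:K}$, we seek all of the filtered means

$$\mu_k=\mathbb E[N_k\mid y_{1:k}],\qquad k=1,\dots,K.$$

We compare their cost with that of the smoothed means $\mathbb E[N_k\mid y_{1:K}]$. A convincing lower bound must allow exponentials, powers, and derivatives of $F$, so we allow every smooth operation.

**Definition 1 (Program).** *A program is a finite tree of operations and tests. An operation assigns $v=\varphi(v',v'')$, where $v',v''$ are real inputs or earlier values and $\varphi$ is any $C^1$ function on an open subset of $\mathbb R^2$. A test branches on the sign of a value. Each leaf designates some values as outputs. The cost on a set of inputs is the largest number of operations executed on any of them.*

*A filtering program is online if it runs in rounds, where $a_k$ is unavailable before round $k$ and $\mu_k$ is produced by the end of round $k$. Without this restriction it is a batch program.*

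The function $\varphi$ may differ at each operation, and may depend arbitrarily on everything that is not an input, including $F$, $K$, and the data. Constants and unary functions are special cases. Memory is unlimited.

Table 1 summarizes the results of Section 3. All of our bounds concern exact computation, and place no limit on approximate filters.

| Offspring PGF | Smoothed means | Filtered means, batch | Filtered means, online |
|---|---|---|---|
| Bernoulli | $O(K)$ | $O(K)$ | $O(K)$ |
| Other linear-fractional (e.g., geometric) | $O(K)$ | $O(K\log^3K)$ | $\Theta(K^2)$ |
| Other algebraic (e.g., binary splitting) | $O(K)$ | $\Omega(K^2/\log K)$ and $O(K^2)$ | $\Theta(K^2)$ |
| Transcendental (e.g., Poisson) | $O(K)$ | $\Theta(K^2)$ | $\Theta(K^2)$ |

*Table 1. Cost with inputs $\lambda$ and $\rho$, for bounded $Y$. The lower bounds hold for every data sequence.*

**Connections to Other Work** Sheldon et al. (2018) improved the speed and stability of PGF inference and added exact gradients. Zaiser et al. (2023) extended it to probabilistic programs. The near-linear power series composition of Kinoshita & Li (2024) lowers the cost of each pass. None of these removes the restart.

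Filtering theory gives necessary conditions for finite-dimensional filters (Ferrante & Runggaldier, 1990) and sufficient conditions for exact filters of growing dimension (Chaleyat-Maurel & Genon-Catalot, 2006; Kon Kam King et al., 2020). Such results do not bound the cost of a batch algorithm. We know of no earlier lower bound superlinear in $K$ for the present problem.

Several of our tools are classical. Linearizing a computation, and counting its parameters by transcendence degree, are standard in algebraic complexity (Bürgisser et al., 1997, Chs. 5 and 13). Counting linearly independent products of matrix entries is due to Shoup & Smolensky (1996); see also Kumar & Volk (2019). Our online bound uses a rank argument in the style of Abelson (1980). Field-theoretic bounds on calls to exponentials and logarithms appear in Grigoriev et al. (1995). What we add is the reduction from filtering, the independence results for nested PGFs, and the resulting classification.

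## 3. Methods

We first identify a matrix that every filtering program implicitly computes. We then show that this matrix is expensive, and finish with an algorithm for the exceptional case.

### 3.1. Posterior Means via PGFs

For $j\le k$, define

$$u_{k,k}=a_k,\qquad u_{j,k}=a_jF(u_{j+1,k})\quad(j<k).\tag{1}$$

This is the probability that an individual present at time $j$, together with all its descendants, escapes detection through time $k$. It is also the point at which the algorithm of Winner et al. (2017) expands the $j$th prediction PGF for a query at time $k$. The quantities $m_{j,k}=a_k\,\partial u_{j,k}/\partial a_k$ satisfy

$$m_{k,k}=a_k,\qquad m_{j,k}=a_jF'(u_{j+1,k})\,m_{j+1,k}\quad(j<k).\tag{2}$$

Set $m_{j,k}=0$ for $j>k$. All of these functions are analytic on $(0,1)^K$. If $F$ is nonconstant, then $m_{j,k}>0$ for $j\le k$.

**Proposition 1.** *For every $y_{1:K}$, the mean $\mu_k$ is analytic in $(\lambda,a)\in(0,\infty)^K\times(0,1)^K$ and rational in $\lambda$. Moreover,*

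$$\lim_{t\to\infty}\frac{\partial\mu_k}{\partial\lambda_j}(t\lambda,a)=m_{j,k}.\tag{3}$$

*Proof.* The immigrants found independent families, so

$$Z_k:=\mathbb E\prod_{i\le k}a_i^{N_i}=\exp\sum_{j\le k}\lambda_j(u_{j,k}-1).$$

Let $S_k=\partial_{a_1}^{y_1}\cdots\partial_{a_k}^{y_k}Z_k$. The binomial observation model gives, for $i\le k$,

$$p(y_{1:k})=S_k\prod_{j\le k}\frac{\rho_j^{y_j}}{y_j!},\qquad \mathbb E[N_i\mid y_{1:k}]=y_i+a_i\frac{\partial\log S_k}{\partial a_i}.\tag{4}$$

Write $S_k=P_kZ_k$. Then $P_k$ is a polynomial in $\lambda$ of degree at most $\sigma=y_1+\dots+y_k$, with coefficients analytic in $a$. It is positive because $p(y_{1:k})>0$. Its homogeneous part of degree $\sigma$ is

$$\prod_{i\le k}\Big(\sum_{j\le i}\lambda_j\frac{\partial u_{j,k}}{\partial a_i}\Big)^{y_i}>0.$$

By (4),

$$\mu_k=y_k+\sum_{j\le k}\lambda_jm_{j,k}+\frac{a_k\,\partial P_k/\partial a_k}{P_k}.$$

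The last numerator has degree at most $\sigma$ in $\lambda$. Hence each $\lambda$-derivative of the fraction is $O(1/t)$ at $t\lambda$. □

The following upper bounds combine known algorithms. Write $T(n)=(n+1)\log^2(n+2)$.

**Proposition 2.** *(a) The likelihood and all $K$ smoothed means can be computed at cost $O(K\,T(Y))$.*

*(b) The first $q$ moments of all $K$ filtered marginals can be computed online at cost $O(K^2\,T(q+Y))$.*

*(c) For Bernoulli offspring, all filtered means can be computed online at cost $O(K(Y+1)^2)$.*

*Proof.* Let $G_k$ be the PGF of $M_k$, and let $A_k(s)=\sum_np(N_k=n,y_{1:k})s^n$. Winner et al. (2017, Proposition 1) give the recurrence

$$\Gamma_k(u)=A_{k-1}(F(u))\,G_k(u),\qquad A_k(s)=\frac{(s\rho_k)^{y_k}}{y_k!}\,\Gamma_k^{(y_k)}(a_ks),\tag{5}$$

with $A_0=1$. Their algorithm expands one $A_k$ to order $q$ using $O(K)$ operations on power series of order at most $q+Y$. Series of order $n$ can be composed at cost $O(T(n))$ (Kinoshita & Li, 2024, Theorem 1), and the other series operations cost no more. Each Taylor coefficient of $F$ is one operation under Definition 1. This bounds the cost of the likelihood. Restarting for each $k$ and expanding $A_k(e^\tau)/A_k(1)$ gives (b).

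By (4), the smoothed means follow from one gradient with respect to $a$. Reverse-mode differentiation supplies it with constant overhead (Griewank & Walther, 2008). This is the differential approach of Darwiche (2003), and it proves (a). Part (c) is the algorithm of Winner & Sheldon (2016). □

### 3.2. Lower Bounds via Differentiation of Programs

#### 3.2.1. Jacobians of Short Programs

Every nonempty open set of inputs has a nonempty open subset on which a given program follows a single path. Indeed, each tested value either vanishes on the whole current set, or has constant nonzero sign on an open subset to which we can pass. We use this to *fix a path*.

**Proposition 3.** *Suppose a program of cost $L$ computes a vector of rational functions on a nonempty open set. Let $J(\lambda)$ be the Jacobian of these functions. Let $J^*$ be any finite limit of matrices $J(\lambda)$, where $\lambda$ may leave the open set. Then:*

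*(a) at most $2L$ entries of $J^*$ are algebraically independent over $\mathbb Q$;*

*(b) the products of at most $D$ entries of $J^*$ span a space of dimension at most $(D+1)^{2L}$ over $\mathbb Q$.*

*Proof.* Fix a path. Its computation graph has at most $2L$ edges, which we label by indeterminates $\xi$. For each input and output, sum the products of labels over all directed paths between them. This gives a matrix $\Pi(\xi)$ of integer polynomials, each of degree at most one in each indeterminate. By the chain rule, substituting the local partial derivatives of the operations for $\xi$ yields $J(\lambda)$.

Any polynomial relation among the entries of $\Pi$ thus holds for $J(\lambda)$ on an open set. Since $J$ is rational, the relation holds wherever $J$ is defined, and hence at $J^*$.

Part (a) follows because any $2L+1$ polynomials in $2L$ indeterminates are algebraically dependent. Part (b) follows because only $(D+1)^{2L}$ monomials have degree at most $D$ in each indeterminate. □

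#### 3.2.2. Independence of Nested PGF Values

The next result says that, for relations among function values, the points $u_{j,k}$ behave like separate variables.

**Proposition 4.** *Let $F$ be nonconstant. Let $h_1,\dots,h_r$ be real power series that converge on the open unit disc and are linearly independent over $\mathbb R(s)$. Then the functions*

$$\prod_{1\le j\le k\le K}h_{e_{j,k}}(u_{j,k}),\qquad e_{j,k}\in\{1,\dots,r\},$$

*on $(0,1)^K$ are linearly independent over $\mathbb R[a_1,\dots,a_K]$.*

*Proof.* Let $E$ be the fraction field of the ring of analytic functions of $(a_2,\dots,a_K)\in(0,1)^{K-1}$, with $E=\mathbb R$ when $K=1$. Put $t=a_1$, $w_1=1$, and $w_k=F(u_{2,k})$ for $k\ge2$, so that $u_{1,k}=tw_k$. For $k\geq 2$, the function $w_k$ is strictly increasing in $a_k$ and involves no later variable. Hence $w_2,\dots,w_K$ are algebraically independent over $\mathbb R$.

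We claim that the series

$$p_e(t)=\prod_{k=1}^Kh_{e_k}(tw_k)\in E[[t]]$$

are linearly independent over $E[t]$. Suppose $\sum_ec_e(t)p_e(t)=0$ is a nontrivial relation. The coefficients of $p_e$ lie in the subfield $W=\mathbb R(w_2,\dots,w_K)$. Choose a $W$-linear map $E\to W$ that is nonzero on some coefficient of some $c_e$, and apply it to every coefficient of the relation. After clearing denominators, we have a nontrivial relation with $c_e\in\mathbb R[w_2,\dots,w_K,t]$.

Multiply by a power of $t$ large enough that each $c_e$ is a polynomial in $x_k=tw_k$, $1\le k\le K$. Distinct monomials in $x$ give distinct monomials in $(t,w_2,\dots,w_K)$. We therefore obtain a nontrivial identity

$$\sum_ec_e(x)\prod_kh_{e_k}(x_k)=0\quad\text{in }\mathbb R[[x_1,\dots,x_K]].$$

But the series $s^nh_i(s)$, for $n\ge0$ and $i\le r$, are linearly independent over $\mathbb R$. So are their products in separate variables. This contradiction proves the claim.

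Now take a relation among the functions in the statement, and group its terms by their factors with $j=1$. The other factors do not involve $a_1$. For fixed $a_2,\dots,a_K$, the relation is a power series in $t$ that converges for $|t|<1$ and vanishes on $(0,1)$, so it holds in $E[[t]]$. By the claim, the multiplier of each $p_e$ is zero. Each coefficient of $a_1$ in such a multiplier is a relation of the same kind for times $2,\dots,K$. Induction on $K$ completes the proof. □

We pass from functions to numbers as follows. Countably many nonzero analytic functions on $(0,1)^K$ are all nonzero outside a null set. So if a countable family of analytic functions is linearly, or algebraically, independent over $\mathbb R$, then for almost every $a$ its values are independent in the same sense over $\mathbb Q$.

#### 3.2.3. Batch Filtering

The batch bound holds even when the detection probabilities and data are known in advance and may be preprocessed for free.

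**Theorem 1.** *Suppose $F$ is not linear-fractional. For almost every $a\in(0,1)^K$ and every $y_{1:K}$, any program that computes $\mu_1,\dots,\mu_K$ on a nonempty open set of inputs $\lambda$ has cost*

$$L\ge\frac{K(K-1)}4\quad\text{if $F$ is transcendental},\qquad L\ge\frac{K(K-1)}{8\log_2K}\quad\text{if $F$ is algebraic}.$$

*Proof.* By Proposition 1, we may apply Proposition 3 with $J^*=(m_{j,k})$. Equation (2) gives

$$a_j=m_{j,j},\qquad F'(u_{j,k})=\frac{m_{j-1,k}}{m_{j-1,j-1}\,m_{j,k}}\quad(2\le j\le k\le K).\tag{6}$$

Let $n=K(K-1)/2$ be the number of pairs $(j,k)$ in (6).

*Transcendental $F$.* We show that the field of functions $\mathcal F=\mathbb R(m_{j,k}:j\le k)$ has transcendence degree at least $n$ over $\mathbb R$. Proposition 4, applied to the powers of a transcendental series $h$, shows that the functions $h(u_{j,k})$ are algebraically independent over $\mathbb R(a)$. If $F'$ is transcendental, take $h=F'$ and use (6).

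Otherwise $F'$ is algebraic and nonconstant. Then $u_{j,k}$ is algebraic over $\mathbb R(F'(u_{j,k}))$, and hence over $\mathcal F$ when $j\ge2$. So $F(u_{j,k})=u_{j-1,k}/a_{j-1}$ is algebraic over $\mathcal F$ for $3\le j\le k$. Taking $h=F$, and counting the $a_j$ as well, gives transcendence degree at least $K+(K-1)(K-2)/2\ge n$.

In both cases, some $n$ entries of $J^*$ are algebraically independent over $\mathbb Q$ for almost every $a$. Proposition 3(a) gives $2L\ge n$.

*Algebraic $F$.* We claim that the $2^n$ products of subsets of the functions $F'(u_{j,k})$ in (6) are linearly independent over $\mathbb R$. If $F'$ is not rational, this follows from Proposition 4 with $h_1=1$ and $h_2=F'$.

Suppose $F'$ is rational. All conjugates of $F$ then have the same derivative, so $F$ differs by a constant from their average, which is rational. Let $d\ge2$ and $d'\ge1$ be the degrees of the rational functions $F$ and $F'$.

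Fix $k$ and $a_1,\dots,a_{k-1}$. Degrees multiply under composition, so $r_j=F'(u_{j,k})$ has degree $d'd^{k-j}$ as a function of $a_k$. Suppose $A+Br_j=0$, where $A$ and $B$ are real linear combinations of subset products of $r_{j+1},\dots,r_k$. If $B\ne0$, clearing the denominators of these $r_i$ gives

$$\deg r_j=\deg(A/B)\le\sum_{i>j}d'd^{k-i}<d'd^{k-j},$$

a contradiction. Thus $A=B=0$. By descending induction on $j$, the subset products of $r_2,\dots,r_k$ are linearly independent functions of $a_k$. Factors with a smaller second index do not involve $a_k$, so treating $k=K,K-1,\dots,2$ in turn proves the claim.

Multiply all $2^n$ products by the product of the denominators in (6). Each becomes a product of at most $2n$ entries of $J^*$. For almost every $a$, the resulting numbers are linearly independent over $\mathbb Q$. Proposition 3(b) gives $2^n\le(2n+1)^{2L}\le K^{4L}$. □

A program that takes both $\lambda$ and $a$ as inputs on an open set obeys the same bounds, because we may fix a typical $a$.

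#### 3.2.4. Online Filtering

For online programs, the logarithm disappears and only Bernoulli offspring are exempt.

**Theorem 2.** *Suppose $F$ is not affine, and fix any $y_{1:K}$. Every online program that computes the filtered means on a nonempty open set of inputs $(\lambda,a)$ has a path on which round $k$ uses at least $k/2$ operations for all $k\ge2$. Its cost is therefore at least $K^2/4$.*

*Proof.* Fix $k\ge2$ and write $x=a_k$. We first choose $a_1,\dots,a_{k-1}$ so that $1,u_{1,k},\dots,u_{k,k}$ are linearly independent functions of $x$. If $F$ is a polynomial, their degrees are distinct and any choice works.

Otherwise, put $v_j=u_{j,k}/a_j$ for $j<k$. Then $v_{k-1}=F(x)$ is independent of $1$ and $x$, and $v_j=F(a_{j+1}v_{j+1})$ for $j\le k-2$. Suppose $v_{j+1},\dots,v_{k-1}$ have been fixed, and let $V$ be their span together with $1$ and $x$. This finite-dimensional space is closed under pointwise limits. If $F(tv_{j+1})\in V$ for all $t\in(0,1)$, then $V$ contains every Taylor coefficient at $t=0$. These include nonzero multiples of infinitely many powers of the nonconstant function $v_{j+1}$, which is impossible. So some choice of $a_{j+1}$ gives $v_j\notin V$, and the induction continues.

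For this choice, the functions $m_{j,k}=x\,\partial_xu_{j,k}$, $j\le k$, are also linearly independent. Hence

$$\det\big[m_{j,k}(a_{1:k-1},x_i)\big]_{i,j\le k}\not\equiv0.\tag{7}$$

Now fix a path on an open box of inputs, and suppose round $k$ uses $L_k<k/2$ operations. Then $\mu_k$ is a $C^1$ function of $a_k$ and at most $\max(1,2L_k)<k$ other inputs or earlier values, none of which depends on $a_k$. As $a_k$ varies, $\nabla_\lambda\mu_k$ stays in the span of their gradients. Therefore

$$\det\Big[\frac{\partial\mu_k}{\partial\lambda_j}(\lambda,a_{1:k-1},x_i)\Big]_{i,j\le k}=0$$

on an open set of $(\lambda,a_{1:k-1},x_{1:k})$, and by analyticity on the whole parameter domain. The limit (3) contradicts (7). Finally, $\sum_{k=2}^Kk/2\ge K^2/4$. □

A recursive symbolic method stores a description of $A_k$, updates it, and reads off the mean. It is an online program, so Theorem 2 applies to it whatever the description is.

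### 3.3. The BLOCK-FILTER Algorithm

The exception in Theorem 1 is necessary. For linear-fractional offspring, queries at different times can share work through fast polynomial evaluation.

Call an interval $I=[l,r]$ *silent* if $y_l=\dots=y_r=0$. Let $u_{j,r}[s]$ denote $u_{j,r}$ with $a_r$ replaced by $a_rs$. Across a silent interval, (5) becomes

$$A_r(s)=A_{l-1}(\Phi_I(s))\,e^{H_I(s)},\tag{8}$$

where

$$\Phi_I(s)=F(u_{l,r}[s]),\qquad H_I(s)=\sum_{j\in I}\lambda_j(u_{j,r}[s]-1).$$

Here $\Phi_I$ is linear-fractional and $H_I$ is rational of degree at most $|I|$.

**Algorithm 1** BLOCK-FILTER

1. For every silent dyadic interval $I$, compute $\Phi_I$ and a numerator and denominator of $H_I$.
2. For each $k$, partition $[1,k]$ into the times with nonzero counts and $O((Y+1)\log K)$ silent dyadic intervals.
3. For each $k$, start at $s=1$ and traverse this partition backward, recording the current point at each piece. Apply $\Phi_I$ across a silent interval, and $s\mapsto F(a_js)$ across a time $j$ with nonzero count.
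4. For each $I$, evaluate the numerator and denominator of $H_I$, and their first $Y+1$ derivatives, at all points recorded for $I$.
5. For each $k$, traverse its partition forward, applying (5) and (8) to Taylor series about the recorded points. Return $\mu_k=A_k'(1)/A_k(1)$.

**Theorem 3.** *For linear-fractional offspring and Poisson immigration, BLOCK-FILTER computes all filtered means at cost $O(K(Y+1)^2\log^3(K+Y))$.*

*Proof.* Step 5 evaluates an exact recurrence. Series of order $Y+1$ suffice, because the observations consume at most $Y$ derivatives. All recorded points lie in $[0,1]$, where the denominators are positive. To see this, note that if $v=p/g\in[0,1]$ with $g>0$, then $F(v)$ has denominator $g-\gamma p>0$.

For the cost, a sum of $b$ fractions of degree one can be put over a common denominator in $O(T(b))$ operations. A polynomial of degree $b$ can be evaluated at $c$ points in $O((b+c)\log^2(b+2))$ operations (von zur Gathen & Gerhard, 2013, Ch. 10).

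The maps $u_{j,r}[s]$ within $I$ take $O(|I|)$ products of $2\times2$ matrices. The dyadic intervals have total length $O(K\log K)$, so Step 1 costs $O(K\log^3K)$. Step 3 records $O(K(Y+1)\log K)$ points, so Step 4 costs $O(K(Y+1)^2\log^3K)$. Step 5 costs $O(T(Y))$ per recorded point. □

Proposition 2 and Theorems 1–3 establish Table 1.

## 4. Examples

Two questions remain. The quadratic cost might be absorbed by the cost of a single pass when the counts are large. It might also require many parameters to vary. We give examples showing that neither is true in general.

**Cost vs. $q$ and $Y$.** Call $F$ *hypertranscendental* if $F,F',F'',\dots$ are algebraically independent over $\mathbb R(s)$. One example is the power law

$$\Pr(X=i)\propto(i+1)^{-5/2}.$$

Indeed, by a theorem of Hurwitz (1889), the coefficients of a power series that satisfies a nontrivial algebraic differential equation lie in a finitely generated extension of $\mathbb Q$. The ratios of these probabilities generate the square roots of all positive integers, so they lie in no such field.

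For hypertranscendental $F$, restarting is optimal up to logarithms in the other parameters too.

**Theorem 4.** *Let $F$ be hypertranscendental. For almost every $a$, the following bounds hold for programs that are correct on a nonempty open set of positive immigration rates.*

*(a) With Poisson immigration and all counts zero, the first $q$ moments of all filtered marginals cost at least $qK(K-1)/4$.*

*(b) Let immigration be compound Poisson, with $G_j(s)=\exp\sum_{i=1}^{Y+1}\lambda_{j,i}(s^i-1)$. Let $y_n=Y$ for $n=\lceil K/2\rceil$, and let all other counts be zero. Then the filtered means cost at least $K(K-2)(Y+1)/8$.*

*Proof.* Apply Proposition 4 to finite sets of monomials in the derivatives of $F$. For almost every $a$, the numbers $a_j$ and $F^{(r)}(u_{j,k})$, for $r\ge0$ and $j\le k$, are algebraically independent over $\mathbb Q$. Fix such an $a$.

(a) The $k$th filtered PGF is $\exp\sum_j\lambda_j(u_{j,k}[s]-u_{j,k})$. Its $r$th factorial moment is a polynomial in $\lambda$, whose $\lambda_j$-derivative at $\lambda=0$ is $a_k^r\,\partial_{a_k}^ru_{j,k}$. Ordinary and factorial moments are related by an invertible integer matrix. So the entries of $J^*=J(0)$ generate a field containing these derivatives for $1\le r\le q$, and in particular every $a_k$.

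Differentiating $u_{j-1,k}=a_{j-1}F(u_{j,k})$ repeatedly in $a_k$, we can solve in this field for $F'(u_{j,k}),\dots,F^{(q)}(u_{j,k})$ whenever $2\le j\le k$. These are $qK(K-1)/2$ independent numbers. Proposition 3(a) gives the bound.

(b) Define $\Psi_n(z)=z$ and $\Psi_j(z)=a_jF(\Psi_{j+1}(z))$ for $j<n$, and put

$$\Gamma(z)=\exp\sum_{j\le n}\sum_i\lambda_{j,i}\big(\Psi_j(z)^i-1\big).$$

Equation (4) remains valid with the joint PGF of this model, and the means remain rational in the rates. For $k>n$, it gives

$$\mu_k=m_{n,k}\,\frac{\Gamma^{(Y+1)}(u_{n,k})}{\Gamma^{(Y)}(u_{n,k})}+\text{terms free of the rates }\lambda_{j,i}\text{ with }j\le n.$$

Keep only these outputs. Take their Jacobian $J^*$ at the point where $\lambda_{n,1}=1$ and all other rates are zero. There $\Gamma(z)=e^{z-1}$, so the denominator is nonzero. With $\partial=d/dz$, we have $e^{-z}\partial^Y(e^zg)=(1+\partial)^Yg$. Hence, for $j<n<k$,

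$$\frac{\partial\mu_k}{\partial\lambda_{j,i}}=m_{n,k}\,\ell_k(\Psi_j^i),\qquad \ell_k(g):=\big[\partial(1+\partial)^Yg\big](u_{n,k}),$$

where $\Psi_j^i$ is the $i$th power of $\Psi_j$.

Let $E$ be the field generated over $\mathbb Q$ by all $u_{j,k}$ and all $m_{n,k}$. By (1) and (2), these involve only $a$, the values $F(u_{j,k})$, and the values $F'(u_{j,k})$ with $j>n$. Therefore the numbers

$$F^{(r)}(u_{j,k}),\qquad 2\le j\le n<k\le K,\quad 1\le r\le Y+1,\tag{9}$$

are algebraically independent over $E$. We show that they are algebraic over $E'=E(J^*)$.

Fix $j<n<k$ and expand $\Psi_j(u_{n,k}+\tau)=u_{j,k}+\sum_{r\ge1}c_r\tau^r$, where $c_1>0$. By the binomial theorem, $E'$ contains $b_i=\ell_k((\Psi_j-u_{j,k})^i)$ for $1\le i\le Y+1$. We have $b_{Y+1}=(Y+1)!\,c_1^{Y+1}$, and for $i\le Y$,

$$b_i=(Y+1)!\;i\,c_1^{i-1}c_{Y+2-i}+\text{an integer polynomial in }c_1,\dots,c_{Y+1-i}.$$

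Thus $c_1,\dots,c_{Y+1}$ are successively algebraic over $E'$. Near $u_{j+1,k}$ we have $a_jF=\Psi_j\circ\Psi_{j+1}^{-1}$, so the numbers (9) are algebraic over $E'$ as well.

Proposition 3(a) now gives $2L\ge(n-1)(K-n)(Y+1)\ge K(K-2)(Y+1)/4$. □

Parts (a) and (b) of Proposition 2 also hold for this compound Poisson immigration, since $G_j$ can be expanded by one Taylor shift and one series exponential. Up to logarithmic factors, filtering in Theorem 4(b) therefore costs $K^2Y$, while the likelihood and all smoothed means cost at most $KY$.

**Cost with constant parameters.** Take Poisson offspring with mean $R>0$, a constant immigration rate $\lambda$, and all counts zero. If $a_k=a$ for every $k$, then $u_{j,k}$ and $m_{j,k}$ depend only on $k-j$. The filtered means are then prefix sums, and take $O(K)$ arithmetic operations and exponentials.

One irregular survey destroys this shortcut. Definition 1 is too generous for a problem with a single input, so here we use the primitives of Winner et al. (2017, Proposition 2). An *elementary program* uses constants, arithmetic, sign tests, and *calls* to $\exp$, $\ln$, $\sin$, $\cos$, and constant real powers of positive arguments.

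**Theorem 5.** *Fix $R,\lambda>0$, $a\in(0,1)$, and $3\le n<K$. In the model just described, let $a_k=a$ for $k\ne n$, and let $x=a_n$ be the only input. Any elementary program that computes all filtered means on an open interval of $x$ makes at least $(n-2)(K-n)$ calls on some input, even if arithmetic is free.*

*Proof.* Fix a path, and suppose it makes $C$ calls. Adjoin to $\mathbb R(x)$ all computed values, together with the cosine for each sine and conversely. This field of functions is closed under differentiation, and has transcendence degree at most $C$ over $\mathbb R(x)$. It therefore suffices to build $(n-2)(K-n)$ functions, algebraically independent over $\mathbb R(x)$, from the outputs and their derivatives.

Let $\phi(s)=ae^{R(s-1)}$, and write $\phi^{\circ i}$ for its iterates. For $k>n$ we have $u_{n,k}=w_kx$, where $w_k=\phi^{\circ(k-n)}(a)/a$. These positive constants are distinct, because $\phi$ is strictly increasing and $\phi(a)<a$. Put $f_{i,k}(x)=\phi^{\circ i}(w_kx)$. Equation (2) gives

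$$\mu_k=b_k+c_k\,x\sum_{i=0}^{n-1}f_{i,k}'(x)$$

with constants $b_k$ and $c_k>0$.

The outputs are entire functions, so we may test algebraic relations among them and their derivatives as $x\to+\infty$. They belong to Hardy's field of logarithmico-exponential functions, which is closed under differentiation and whose members all have limits in $[-\infty,\infty]$ (Hardy, 1910). In this field, l'Hôpital's rule shows that $f\sim g\to\infty$ implies $f'\sim g'$.

For $i\ge1$,

$$\log f_{i,k}\sim Rf_{i-1,k},\qquad f_{i,k}'=w_kR^i\prod_{l=1}^if_{l,k},\qquad\log f_{i,k}'\sim\log f_{i,k}.$$

Define $g_{n-1,k}=\mu_k$ and $g_{i-1,k}=g_{i,k}'/g_{i,k}$. Then $\log g_{n-1,k}\sim\log f_{n-1,k}$. If $\log g_{i,k}\sim\log f_{i,k}$ with $i\ge2$, differentiating gives $g_{i-1,k}\sim Rf_{i-1,k}'$, and so $\log g_{i-1,k}\sim\log f_{i-1,k}$. By induction,

$$\log g_{i,k}\sim Rf_{i-1,k}\qquad(2\le i\le n-1,\quad n<k\le K).\tag{10}$$

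Any two distinct functions $f_{i,k}$ with $i\ge1$ have ratio tending to $0$ or $\infty$. To see this, remove the outer applications of $\phi$ that they share. The remaining arguments differ by an amount tending to $\pm\infty$, and each application of $\phi$ makes both their difference and the logarithm of their ratio diverge. Each of these functions also dominates $\log x$.

By (10), every nontrivial integer combination of $\log x$ and these $\log g_{i,k}$ tends to $\pm\infty$. In any nonzero polynomial in $x$ and these $g_{i,k}$, one monomial therefore dominates all the others. So the $(n-2)(K-n)$ functions $g_{i,k}$ in (10) are algebraically independent over $\mathbb R(x)$. □

When the irregular survey is at the middle of the series, the number of calls rises from $O(K)$ to at least $K^2/4-K$.
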